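# Nadaraya's estimate of a free disposal support curve: sharp minimax risk as the number of inputs grows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nadaraya's smoothing shifts the free disposal hull (FDH) estimator of a monotone frontier upwards, by an amount whose best value depends on unknown tail parameters. We give an explicit data-driven bandwidth with which the smoothed estimator attains the minimax risk, constant included, as the number $p$ of inputs tends to infinity, uniformly in the sample size $n$. The data lie in the unit cube and the frontier is any nondecreasing function. The density is bounded below by a multiple of a fixed power of the distance to the frontier, and is subject to no upper bound. Under integrated squared error, the maximal risk of the FDH estimator is equivalent to $\Delta=2\Phi(\sqrt{\pi p/(2e)}\,n^{-1/p})-1$, and the minimax risk is equivalent to $\Delta/4$. Except for very small samples, the optimal estimator averages two sample maxima, taken at the input level $x$ and at a translate of $x$ on the probit scale. When $\Delta\to0$, no rule based only on the outputs of firms with inputs below $x$ improves on the maximal risk of the FDH estimator to first order. The sharp constant is also obtained for the other integrated power losses of order $q\ge1$.

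**Key words:** monotone frontier, free disposal hull, bandwidth selection, minimax constant, high dimension.

**AMS subject classification:** 62G05; 62G32; 62C20

## 1 Main results

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed in $(0,1)^p\times(0,1)$, where $X$ collects the inputs of a firm and $Y$ is its output. Put $Z^x=Y\mathbb 1(X\le x)$, the inequality being componentwise, and let $Z^x_{(1)}\le\dots\le Z^x_{(n)}$ be the ordered values of $Z_i^x=Y_i\mathbb 1(X_i\le x)$. The right endpoint $\xi_1(x)$ of the law of $Z^x$ is nondecreasing in $x$, and it is the production frontier when the support is free disposal. The FDH estimator of Deprins, Simar and Tulkens (1984) is $\xi_{1,n}(x)=Z^x_{(n)}$.

Daouia, Gardes and Girard (2012) applied the smoothed quantiles of Nadaraya (1964) to the $Z_i^x$. For a kernel with support $[-c,c]$ and a bandwidth $h$, they showed that the smoothed frontier estimator is
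$$\hat\xi_1(x)=\xi_{1,n}(x)+hc .$$
With the best $h$ it clearly beats the FDH estimator. That bandwidth involves the unknown scale and tail index of $Z^x$, and their simulations show that part of the gain disappears when these are estimated. This leaves open how much a feasible bandwidth can gain, and whether some other estimator could gain more.

Earlier optimality results do not settle these questions. Korostelev, Simar and Tsybakov (1995a) showed that the FDH estimator has the optimal rate $n^{-1/(p+1)}$ for the volume of the symmetric difference. Härdle, Park and Tsybakov (1995) found the rates for densities that vanish at the boundary. Korostelev, Simar and Tsybakov (1995b) obtained an exact minimax constant by enlarging the hull, for the Hausdorff distance and uniform data. Pointwise limit laws and corrections were developed by Park, Simar and Weiner (2000), Jeong and Simar (2006) and Daouia, Florens and Simar (2010). The role of the dimension was studied by Bshouty and Tamon (1996) and Kunsch (2019) in the different problem of recovering a monotone function from exact values. We know of no earlier sharp minimax constant for a monotone frontier under an integrated loss.

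We find this constant as $p\to\infty$, for densities that are only bounded from below (condition (A1) of Section 2). Let $\Phi$ be the standard normal distribution function. For squared error, and unless $n$ is so small that the worst-case FDH risk tends to one, the optimal bandwidth is
$$h_x=\frac{\xi_{1,n}(x^+)-\xi_{1,n}(x)}{2c},\qquad x_j^+=\Phi\big(\Phi^{-1}(x_j)+\tau\big),\qquad \tau=(1+p^{-1/4})\sqrt{2\pi/e}\;n^{-1/p}.$$
It involves no tail index, scale or sample fraction.

Theorem 1 shows that the frontier lies between $\xi_{1,n}(x)$ and $\xi_{1,n}(x^+)$, up to a negligible integrated excess. Theorem 2 gives the maximal risk of the FDH estimator and shows that $h_x$ divides it by four. Theorem 3 shows that no estimator does better. By Theorem 4, once the risk tends to zero, a first-order gain in squared error requires looking beyond the sample $Z_1^x,\dots,Z_n^x$. Section 3 compares the limiting FDH constant with exact values in low dimension, and the proofs are in the Appendix.

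Two restrictions should be kept in mind. The constants are sharp as $p\to\infty$, and nothing is claimed about the minimax constant for fixed $p$. Also, Theorem 3 uses densities with high narrow peaks, so larger gains may be possible if the density is known to be nearly constant.

The main tool is a geometric inequality for monotone sets, Lemma 2. It is related in spirit to the same-set hitting theorems of Hązła, Holenstein and Mossel (2018), and it uses a Gaussian form of the classical $\sqrt p$ bound on the total influence of a monotone set. In the lower bounds, the use of a thin slab of nearly incomparable points goes back to work on random orders (Brightwell, 1992). Matching moments of Poisson mixtures is borrowed from support size estimation (Valiant and Valiant, 2011; Wu and Yang, 2019).

## 2 Limit theorems

Fix $q\ge1$ and $\beta\ge0$. The risk of an estimator $T$ is
$$R(T,P)=\mathbb E_P\int_{(0,1)^p}|T(x)-\xi_1(x)|^q\,dx .$$
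Given $a\in[e^{-\sqrt p},1]$, let $\mathcal P$ be the class of laws $P$ on $(0,1)^p\times(0,1)$ such that

**(A1)** $P$ has a density $f$ with $f(x,y)\ge a\,(\xi_1(x)-y)^\beta$ for almost all $(x,y)$ with $y<\xi_1(x)$.

Neither $\xi_1$ nor $f$ need be continuous, and $Z^x$ need not belong to a domain of attraction. Write $R^*(T)=\sup_{P\in\mathcal P}R(T,P)$ and $\Theta(s)=2\Phi(s/2)-1$, and set
$$r=\begin{cases}p+1+\beta& \text{if } q=1,\\ p& \text{if } q>1,\end{cases}\qquad \delta=\sqrt{2\pi p/e}\;n^{-1/r},\qquad \Delta=\Theta(\delta).$$
Thus $\Delta\sim\sqrt{p/e}\;n^{-1/r}$ when $\delta\to0$.

To allow for outliers we start from an extreme partial frontier, whose order satisfies

**(A2)** $k$ is an integer with $0\le k<n$ and $k\le e^{\sqrt p}$.

Define $x^+$ as in Section 1, with $\tau=(1+p^{-1/4})\,\delta/\sqrt p$, and put
$$\underline\xi(x)=Z^x_{(n-k)},\qquad \overline\xi(x)=\begin{cases}\underline\xi(x^+)&\text{if }\delta\le\log p,\\ 1&\text{if }\delta>\log p,\end{cases}\qquad \tilde\xi=\frac{\underline\xi+\overline\xi}2 .$$
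All three curves are nondecreasing. For $k=0$, $\underline\xi$ is the FDH estimator and $\tilde\xi$ is Nadaraya's estimate with bandwidth $(\overline\xi-\underline\xi)/(2c)$, where a zero bandwidth means no smoothing.

Throughout, $o(\cdot)$ refers to $p\to\infty$ with $q$ and $\beta$ fixed. It is uniform in $n\ge1$, $a$ and $k$.

**Theorem 1.** *Assume (A1) and (A2), and let $p$ be large enough. Then, almost surely, $\underline\xi\le\xi_1$ almost everywhere and*
$$\int(\overline\xi-\underline\xi)\,dx\le(1+p^{-1/4})\Delta .$$
*Moreover,*
$$\sup_{P\in\mathcal P}\mathbb E_P\int(\xi_1-\overline\xi)_+^q\,dx=o(\Delta).$$
*These statements remain true if up to $k$ observations are replaced by arbitrary points of the cube, which may depend on the sample.*

So $[\underline\xi,\overline\xi]$ is a band that the frontier exceeds by a negligible integrated amount. This kind of coverage was considered in regression by Cai, Low and Ma (2014). It is weaker than coverage at all points simultaneously.

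The size of $\tau$ is the delicate point. If a point of a monotone set is moved inwards by $\tau$ in each coordinate, monotonicity guarantees only that a cube of volume $\tau^p$ separates it from the boundary. A flat boundary would leave a simplex, of volume about $(e\tau)^p$. Lemma 2 shows that every monotone set leaves essentially this larger volume at almost all of its typical points. An argument based on the cube would need a shift $e$ times as large.

**Theorem 2.** *Under (A1) and (A2),*

*(i) $R^*(\underline\xi)=(1+o(1))\,\Delta$. In particular, this is the maximal risk of the FDH estimator.*

*(ii) $R^*(\tilde\xi)\le(2^{-q}+o(1))\,\Delta$, also under the contamination allowed in Theorem 1.*

When $q>1$ or $\beta=0$, the value in (i) is attained asymptotically by uniform distributions. The improvement over the FDH estimator is therefore not caused by irregular densities. It is also large in terms of sample size. If $q=2$ and $\delta\to0$, then $\tilde\xi$ needs only $4^{-p}n$ observations to match, to first order, the maximal risk of the FDH estimator based on $n$ observations.

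We next show that neither the estimator nor the band can be improved over $\mathcal P$.

**Theorem 3.** *For the class $\mathcal P$ defined by (A1),*

*(i) $\inf_T R^*(T)=(2^{-q}+o(1))\,\Delta$, where the infimum is over all estimators.*

*(ii) If estimators $T_1\le T_2$ satisfy $\sup_{\mathcal P}\mathbb E\int\operatorname{dist}(\xi_1,[T_1,T_2])^q\,dx=o(\Delta)$, then*
$$\sup_{\mathcal P}\mathbb E\int(T_2-T_1)^q\,dx\ge(1-o(1))\,\Delta .$$

In particular, uniformly consistent estimation over $\mathcal P$ is possible as $p\to\infty$ if and only if $n^{1/r}/\sqrt p\to\infty$. For $q>1$ the estimator $\tilde\xi$ does not depend on $q$, $a$ or $\beta$, so it attains the sharp constant for each of these losses and classes.

The bandwidth $h_x$ uses firms whose inputs are not below $x$. This cannot be avoided.

**Theorem 4.** *Let $q>1$ and $\delta\to0$. Every estimator of the form $T(x)=\psi(x,Z_1^x,\dots,Z_n^x)$ satisfies $R^*(T)\ge(1-o(1))\,\Delta$.*

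This applies to the plug-in bandwidths of Daouia *et al.* (2012). It also applies to the estimators of Cazals, Florens and Simar (2002), Aragon, Daouia and Thomas-Agnan (2005) and Daouia *et al.* (2010), provided their tuning at $x$ is deterministic or depends only on the $Z_i^x$.

## 3 Numerical illustration

The remainders in our proofs decrease slowly with $p$, so we check the FDH constant in an example with a closed form. Take $q=1$, $\beta=0$ and $d=p+1$, and let $(X,Y)$ be uniform below
$$\xi_1(x)=\Phi\big(\Phi^{-1}(x_1)+\dots+\Phi^{-1}(x_p)\big).$$
Up to a shift, this is the least favourable frontier in the proof of Theorem 2(i). For $p=1$ it is the triangle simulated by Daouia *et al.* (2012).

In probit coordinates the support is $\{\sum z_i\le0\}$. A point $z$ with $\sum z_i=-s$ is dominated by a given observation with probability equivalent to $2(2\pi)^{-d/2}e^{-|z|^2/2}s^d/d!$ as $s\to0$. Integrating over $s$ and over the hyperplane gives, for fixed $p$,
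$$\lim_{n\to\infty}n^{1/d}R(\xi_{1,n},P)=\Gamma(1+1/d)\,(d!/2)^{1/d}\,d^{-1/2}\,(1-1/d)^{-(d-1)/2}.$$

| $p$ | 1 | 2 | 4 | 9 |
|---|---|---|---|---|
| exact limit | 0.886 | 1.115 | 1.455 | 2.042 |
| $\sqrt{(p+1)/e}$ | 0.858 | 1.051 | 1.356 | 1.918 |

The two rows differ by less than 8%. This comparison concerns the FDH estimator at one frontier, and does not measure the gain of $\tilde\xi$ for small $p$.

## Appendix: Proofs

Below, $p$ is large and $C$ denotes constants depending only on $q$ and $\beta$. We write $\gamma$ for the standard Gaussian measure in any dimension, $G$ for a vector with law $\gamma$, $\varphi=\Phi'$ and $\mathbf 1=(1,\dots,1)$.

A set $L$ is a *lower set* if $z\le u\in L$ implies $z\in L$. Its boundary meets each line parallel to $\mathbf 1$ at most once, so the boundary is a null set. Put
$$v_L(z)=\gamma\{u\in L:u\ge z\}.$$
We parametrize the inputs by $x_j=\Phi(-z_j)$. This turns Lebesgue measure into $\gamma$, reverses the order, and sends $x^+$ to $z-\tau\mathbf 1$.

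**Lemma 1.** *For every lower set $L\subset\mathbb R^p$, every $m>0$ and $\lambda\in\{0,p^{-1/2}\}$,*
$$\int_L e^{\lambda(|z|^2-p)}e^{-mv_L(z)}\,d\gamma(z)\le C\sqrt p\;m^{-1/p}.$$

**Proof.** For $z\in L$ let $D(z)=\sup\{s:z+s\mathbf 1\in L\}$ and $D_1=\min(D,1)$. The cube $[z,z+D_1\mathbf 1)$ lies in $L$, and $\varphi(|z_i|+1)\ge e^{-z_i^2}/7$. Hence $v_L(z)\ge(D_1/7)^pe^{-|z|^2}$. With $s_0=7m^{-1/p}$, the inequality $e^{-x}\le\min(1,x^{-2/p})$ gives
$$e^{-mv_L(z)}\le e^{2|z|^2/p}\big\{\min(1,s_0^2/D^2)+s_0\big\}.$$

Let $\theta=\lambda+2/p$. The measure $e^{\theta|z|^2}d\gamma$ is $(1-2\theta)^{-p/2}$ times a centred isotropic normal law with variance at least one. Under that law, given the projection of $z$ on $\mathbf 1^\perp$, the variable $D$ is either infinite or has a density bounded by $\sqrt p$. So the integral over $L$ of the term in braces is at most $2s_0\sqrt p+s_0$. Finally, $e^{-\lambda p}(1-2\theta)^{-p/2}\le e^{2+2p\theta^2}\le C$. $\square$

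**Lemma 2.** *Let $0<\tau\le2p^{-1/2}\log p$ and let $L\subset\mathbb R^p$ be a lower set. Outside a set of $\gamma$-measure at most $\tau$, every $z\in L$ with $|z|^2\le p+p^{2/3}$ satisfies*
$$v_L(z-\tau\mathbf 1)\ge\Big(\tau\sqrt{e/(2\pi)}\Big)^p\exp(-Cp^{2/3}\log p).$$

**Proof.** We may take $L$ open. We construct a random motion that stays in $L$, lowers no coordinate by more than $\tau$, and spreads over a large volume.

*Step 1: a move on the line.* Put
$$\sigma=(1-1/p)\tau,\qquad w(t)=\Phi(t+\sigma)-\Phi(t),\qquad \Lambda(t)=\int_0^t\frac{\varphi(s)}{w(s)}\,ds .$$
Note that $\Lambda'\ge1/\sigma$ on $[0,\infty)$. From $z\in\mathbb R$, propose the point $y>z-\sigma$ that solves $\Lambda(y)-\Lambda(z-\sigma)=E$, where $E$ is standard exponential. Since $(we^\Lambda)'=\varphi(\cdot+\sigma)e^\Lambda$, the density of $y$ with respect to $\gamma$ is
$$\kappa(z,y)=\frac{e^{\Lambda(z-\sigma)}}{w(y)e^{\Lambda(y)}}=\frac1{w(z-\sigma)}\exp\Big\{-\int_{z-\sigma}^y\frac{\varphi(t+\sigma)}{w(t)}\,dt\Big\},\qquad y>z-\sigma. \tag{A.1}$$
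The same identity, together with $we^\Lambda\to0$ at $-\infty$, gives $\int\kappa(z,y)\varphi(z)\,dz=1$ for every $y$. Thus, if $U$ is standard normal and $U'$ is the proposal from $U$, then $U'$ is standard normal too.

To confine the move to a half-line $(-\infty,\theta)$, accept $y$ if $y<\theta$. Otherwise reject it, and draw the new position from the law of $U'$ given $U'<\theta\le U$. Because $\mathbb P(U<\theta\le U')=\mathbb P(U'<\theta\le U)$, the confined move preserves the restriction of $\gamma$ to $(-\infty,\theta)$.

After a rejection the new position lies in $(\theta-\sigma,\theta)$. Hence the new position exceeds $z-\sigma$ in all cases, and the total rejected mass is at most $\Phi(\theta)-\Phi(\theta-\sigma)$. If $\theta=\infty$, nothing is rejected.

*Step 2: a sweep through the coordinates.* Starting from $z\in L$, update the coordinates $1,\dots,p$ in turn, confining each move to the section of $L$ through the current point. Every update preserves $\gamma|_L$. The proposal $y_i$ depends only on $z_i$ and on its own exponential variable $E_i$, so the $y_i$ are independent given $z$.

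Let $J$ be the set of coordinates at which a rejection occurs, and let $\mathbf e_i$ be the basis vectors. By Step 1 and the Cauchy–Schwarz inequality,
$$\begin{aligned}\int_L\mathbb E_z|J|\,d\gamma(z)&\le\sum_i\big\{\gamma(L)-\mathbb P(G+\sigma\mathbf e_i\in L)\big\}\\&=\mathbb E\Big[\mathbb 1_L(G)\sum_i\big(1-e^{\sigma G_i-\sigma^2/2}\big)\Big]\le\tfrac12\sqrt{p(e^{\sigma^2}-1)}\le\tau\sqrt p .\end{aligned}$$
Hence $\mathbb E_z|J|\le\sqrt p$ outside a set of measure at most $\tau$. Fix $z\in L$ outside that set, with $|z|^2\le p+p^{2/3}$.

*Step 3: the volume reached.* By the Markov and Chebyshev inequalities, with probability at least $1/3$ we have both
$$|J|\le3\sqrt p\qquad\text{and}\qquad\sum_i\min(E_i,\log p)\ge p-p^{2/3}. \tag{A.2}$$

Let $t_0=p^{1/6}+1$. For $t\le t_0$ we have $\varphi(t+\sigma)\ge e^{-2\sigma t_0}\varphi(t)$. If $z_i\le p^{1/6}$, then $\Lambda(t_0)-\Lambda(z_i-\sigma)\ge1/\sigma\ge\log p$. For such $i$, the integral in (A.1) at $(z_i,y_i)$ is therefore at least $e^{-2\sigma t_0}\min(E_i,\log p)$. At most $2p^{2/3}$ coordinates exceed $p^{1/6}$, and for these the integral is nonnegative. Since $p\sigma t_0\le Cp^{2/3}\log p$, (A.2) implies
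$$\prod_{i\notin J}\kappa(z_i,y_i)\le e^{-p+Cp^{2/3}\log p}\prod_{i\notin J}w(z_i-\sigma)^{-1}. \tag{A.3}$$
The sweep ends in $L$, and $L$ is a lower set, so also
$$\big((y_i)_{i\notin J},\,(z_i-\sigma)_{i\in J}\big)\in L. \tag{A.4}$$

There are at most $(p+1)^{3\sqrt p}$ sets $J$ allowed by (A.2). For a fixed such $J$, let $A$ be the set of vectors $(y_i)_{i\notin J}$, with $y_i>z_i-\sigma$, that satisfy (A.3) and (A.4). For at least one $J$, the set $A$ has probability at least $(p+1)^{-3\sqrt p}/3$ under the product of the proposal laws. By (A.3),
$$\gamma(A)\ge e^{p-Cp^{2/3}\log p}\prod_{i\notin J}w(z_i-\sigma).$$

By (A.4), the set $A\times\prod_{i\in J}[z_i-\tau,z_i-\sigma]$ lies in $L$ and above $z-\tau\mathbf 1$. On $[z_i-\tau,z_i]$ we have $\varphi\ge\varphi(z_i)e^{-\tau|z_i|-\tau^2/2}$. Therefore
$$v_L(z-\tau\mathbf 1)\ge e^{p-Cp^{2/3}\log p}\,\sigma^{p-|J|}(\tau/p)^{|J|}\,(2\pi)^{-p/2}\exp\Big(-\frac{|z|^2}2-\tau\sum_i|z_i|-\frac{p\tau^2}2\Big).$$
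The result follows from $|J|\le3\sqrt p$, $|z|^2\le p+p^{2/3}$ and $\tau\sum|z_i|+p\tau^2\le C\sqrt p\log p$. $\square$

**Proof of Theorem 1.** We allow contamination throughout. At least one of the $k+1$ largest transformed values is uncontaminated, so $\underline\xi\le\xi_1$. If $\delta>\log p$, then $\overline\xi=1$ and $1-\Delta\le2e^{-(\log p)^2/8}$, and the other claims are immediate. Assume then that $\delta\le\log p$, so that $\delta\le C\Delta\log p$.

The total variation distance between the laws of $G$ and $G-\tau\mathbf 1$ is $\Theta(\tau\sqrt p)$. Since $0\le\underline\xi\le1$ and $\Theta$ is concave on $[0,\infty)$,
$$\int(\overline\xi-\underline\xi)\,dx\le\Theta(\tau\sqrt p)\le(1+p^{-1/4})\Delta .$$

To bound the excess, define
$$B(m)=\sup_L\int_Le^{-mv_L(z-\tau\mathbf 1)}\,d\gamma(z),$$
the supremum being over lower sets. As $v_L(z-\tau\mathbf 1)\ge v_L(z)$, Lemma 1 gives $B(m)\le C\sqrt p\,m^{-1/p}$ for all $m$. We claim that
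$$B(m)\le C\delta/\sqrt p\qquad\text{if } m\ge n^{p/r}e^{-3\sqrt p}. \tag{A.5}$$
For such $m$ we have $\sqrt p\,m^{-1/p}\le C\delta$. Split $L$ into three parts.

- The exceptional set of Lemma 2 contributes at most $\tau\le2\delta/\sqrt p$.
- The set $\{|z|^2>p+p^{2/3}\}$ contributes at most $Ce^{-p^{1/6}}\delta$, by Lemma 1 with $\lambda=p^{-1/2}$.
- On the rest, Lemma 2 and the choice of $\tau$ give $v_L(z-\tau\mathbf 1)\ge n^{-p/r}e^{p^{3/4}/2}$. The integrand is then at most $p^{-1}e^{-mv_L(z)/2}$, which contributes at most $C\delta/p$ by Lemma 1.

This proves (A.5).

Now fix $y,s\in(0,1)$ and take $L=\{z:\xi_1(x)>y+s\}$, a lower set. By (A1),
$$\pi:=\mathbb P(Z^{x^+}>y)\ge\frac{a\,s^{\beta+1}}{\beta+1}\,v_L(z-\tau\mathbf 1).$$
If $\overline\xi(x)\le y$, then the number $W$ of original observations with $Z_i^{x^+}>y$ is at most $2k$. Since $W$ is binomial,
$$\mathbb P(W\le2k)\le e\,\mathbb Ee^{-W/(2k+1)}\le e\,e^{-n\pi/(4k+2)}.$$
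Write $\ell=(\xi_1-\overline\xi)_+$. Integrating over $z\in L$ and then over $y$ gives
$$\mathbb E\int(\ell-s)_+\,dx\le eB(m_s),\qquad m_s=\frac{a\,n\,s^{\beta+1}}{(\beta+1)(4k+2)}\ge C^{-1}e^{-2\sqrt p}\,n\,s^{\beta+1}.$$

If $q=1$, take $s=n^{-1/r}\le\delta/\sqrt p$. Then $ns^{\beta+1}=n^{p/r}$, and (A.5) yields $\mathbb E\int\ell\,dx\le C\delta/\sqrt p=o(\Delta)$.

If $q>1$, use $\ell^q=q(q-1)\int_0^1s^{q-2}(\ell-s)_+\,ds$. Apply (A.5) for $s\ge1/p$ and the general bound on $B$ for $s<1/p$. This gives
$$\mathbb E\int\ell^q\,dx\le\frac{C\delta}{\sqrt p}+C\delta\int_0^{1/p}s^{q-2-(\beta+1)/p}\,ds\le C\delta\,(p^{-1/2}+p^{1-q})=o(\Delta).\qquad\square$$

**A construction for the lower bounds.** Fix $\varepsilon\in(0,1)$. From now on, remainders may depend on $\varepsilon$. Put $(d,\beta')=(p+1,\beta)$ if $q=1$ and $(d,\beta')=(p,0)$ if $q>1$, so that $r=d+\beta'$. Let
$$t=\sqrt d\,\min\{(1-\varepsilon)\delta,\,1/\varepsilon\},\qquad b=\min(1,t)^{\beta'},$$
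and define in $\mathbb R^d$ the slab and the half-space
$$\Sigma=\Big\{\Big|\sum z_i\Big|\le t/2\Big\},\qquad H=\Big\{\sum z_i<-t/2\Big\}.$$
Then
$$t\le(1-\varepsilon)\,d\sqrt{2\pi/e}\;n^{-1/r},\qquad\gamma(\Sigma)=\Theta(t/\sqrt d)\ge\min\{1-\varepsilon,\Theta(1/\varepsilon)\}\,\Delta. \tag{A.6}$$
Since $\varepsilon$ is arbitrary, it suffices to prove the lower bounds with $\gamma(\Sigma)$ in place of $\Delta$.

Call a pair $(\Psi,g)$ *feasible* if it satisfies the following two conditions.

- $\Psi$ is a lower set with $H\subset\Psi\subset H\cup\Sigma$.
- $g$ is a probability density with respect to $\gamma$ and, almost everywhere, $g=0$ off $\Psi$, $g\ge1$ on $H$ and $g\ge b$ on $\Psi\cap\Sigma$.

Every feasible pair defines a law in $\mathcal P$. If $q=1$, put $x_j=\Phi(-z_j)$ for $j\le p$ and $y=\Phi(z_d)$. Then $\Psi$ is the region below $\xi_1$ up to a null set, and (A1) holds because $\xi_1(x)-y\le\min(1,t)$ on $\Psi\cap\Sigma$. If $q>1$, put $x_j=\Phi(-z_j)$ and let $Y$ be uniform and independent of $X$. Then $\xi_1=\mathbb 1_\Psi$ almost everywhere, and (A1) holds because $b=1$.

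Given an estimator $T$ with values in $[0,1]$, set $\hat\chi(z)=\mathbb 1(y\le T(x))$ if $q=1$ and $\hat\chi(z)=T(x)$ if $q>1$. In both cases the loss equals $\int|\hat\chi-\mathbb 1_\Psi|^q\,d\gamma$.

We now cut most of the slab into mutually incomparable cells. Let $z^\perp$ be the projection of $z$ on $\mathbf 1^\perp$, and tile $\mathbf 1^\perp$ by cubes of side $d^2t$. By averaging over translates of the tiling, we can arrange that $G^\perp$ is within distance $t$ of a wall with probability at most $2/d$.

Let $N_0$ be the set of $u\in\Sigma$ such that $u^\perp$ lies on a wall or $|u^\perp|^2<d-d^{2/3}$. Let $N$ be the set of points of $\Sigma$ lying below some point of $N_0$. Put $\Omega=\Sigma\setminus N$, and let $\Omega_j$ be the part of $\Omega$ that projects into the $j$th cube.

If $z\le u$ are in $\Sigma$, then $|u-z|_1\le t$. Hence $|u^\perp-z^\perp|\le t$ and $|u^\perp|^2\ge|z^\perp|^2-2t|z^\perp|_\infty$. With probability $1-o(1)$ we have $|G^\perp|^2\ge d-d^{2/3}/2$ and $|G^\perp|_\infty\le\log d$. Since $t\le\sqrt d/\varepsilon$ and $G^\perp$ is independent of $\sum G_i$, it follows that
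$$\gamma(\Omega)=(1-o(1))\,\gamma(\Sigma). \tag{A.7}$$
If $z\in\Omega_j$ and $z\le u\in\Sigma$, then $u\notin N$, and the segment from $z$ to $u$ avoids $N_0$. So $u\in\Omega_j$. In particular, points of different cells are incomparable.

On $\Omega$ the Gaussian density is at most $(2\pi e)^{-d/2}e^{d^{2/3}/2}$. Consider a simplex $\{z_0+s:s\ge0,\ |s|_1\le t(1+1/d)\}$, or its reflection about $z_0$. Since $d!\ge(d/e)^d$, it meets $\Omega$ in a set of measure at most
$$V=e\,(et/d)^d\,(2\pi e)^{-d/2}e^{d^{2/3}/2}.$$
Put $m=dn$. Using (A.6), $b\le t^{\beta'}$ and $\gamma(\Omega_j)\le(d^2t)^{d-1}t$, we obtain for large $d$
$$mbV\le e^{-\varepsilon d/2},\qquad mb\,\gamma(\Omega_j)\le e^{Cd\log d}. \tag{A.8}$$

**Proof of Theorem 2.** With $\ell=(\xi_1-\overline\xi)_+$ we have
$$|\underline\xi-\xi_1|\le(\overline\xi-\underline\xi)+\ell,\qquad|\tilde\xi-\xi_1|\le\tfrac12(\overline\xi-\underline\xi)+\ell .$$
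Since $(\overline\xi-\underline\xi)^q\le\overline\xi-\underline\xi$, both upper bounds follow from Theorem 1 and Minkowski's inequality.

For the lower bound in (i), take $\Psi=H\cup\Sigma$. If $\beta'=0$, let $g=1/\gamma(\Psi)\in[1,2]$ on $\Psi$. Otherwise let $g=b$ on $\Sigma$, and let $g$ be constant on $H$. The pair is feasible. For $z\in\Omega$, the points of $\Psi$ above $z$ lie in $\Omega$ and in one of the simplices just described. So the probability that some observation lies above $z$ is at most $2nbV=o(1)$. When none does, $\hat\chi(z)=0$ for $T=\underline\xi$. By (A.7), the risk is at least $(1-o(1))\gamma(\Sigma)$. $\square$

**Proof of Theorem 3.** Part (ii) follows by applying (i) to $(T_1+T_2)/2$ and using Minkowski's inequality. The upper bound in (i) is Theorem 2(ii). For the lower bound we may take $T$ with values in $[0,1]$. We build a prior under which each cell is either full or almost empty, while the data look the same in both cases.

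*Step 1: two measures with matching moments.* Let $M=\lceil d^{2/3}\rceil$ and $\zeta=e^{-M}$. Let $l_0,\dots,l_M$ be the values at $\zeta$ of the Lagrange basis polynomials for the nodes $0,\dots,M$. Then $l_0=\prod_{i=1}^M(1-\zeta/i)\to1$. Also $|l_i|\le\zeta\binom Mi$ for $i\ge1$, so $\sum_{i\ge1}|l_i|\to0$. Writing $[\lambda]$ for the unit mass at $\lambda$, put
$$\nu_0=\frac1{l_0}\Big([\zeta^2/M]+\sum_{i\ge1}l_i^-\,[i\zeta/M]\Big),\qquad\nu_1=[0]+\frac1{l_0}\sum_{i\ge1}l_i^+\,[i\zeta/M].$$
By the interpolation formula, $\nu_0$ and $\nu_1$ have the same moments of orders $0,\dots,M$. Their common mass $|\nu|$ is $1+o(1)$, and their nonzero atoms lie in $[\zeta^3,\zeta]$.

*Step 2: the prior.* Cut each $\Omega_j$ into pieces by an axis-parallel grid of side $t/d^2$, and discard the null pieces. For a piece $A\subset\Omega_j$, let $A^\downarrow\subset\Omega_j$ be the set of points of $\Omega$ lying below some point of $A$. By the definition of $V$,
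$$\gamma(A^\downarrow)\le V,\qquad\sum_{A:\,z\in A^\downarrow}\gamma(A)\le V\quad\text{for all }z\in\Omega. \tag{A.9}$$
Put $b'=b/(1-1/d)$ and define the probability densities
$$g_A=\Big(1-\frac1d\Big)\frac{\mathbb 1_A}{\gamma(A)}+\frac1d\,\frac{\mathbb 1_{A^\downarrow}}{\gamma(A^\downarrow)} .$$

Draw independent fair bits $\omega_j$. Given these, for each piece $A\subset\Omega_j$ and each nonzero atom $\lambda$ of $\nu_{\omega_j}$, draw an independent Poisson number $S_{A,\lambda}$ of *sources*, with mean $mb'\gamma(A)\nu_{\omega_j}(\{\lambda\})/\lambda$. Set $g=b$ on $N$, $g=0$ above the slab, and
$$g=\sum_{A\subset\Omega_j}\Big\{\omega_jb'\gamma(A)+\frac1m\sum_\lambda\lambda S_{A,\lambda}\Big\}\,g_A\qquad\text{on }\Omega_j .$$
With $\mu=\int_\Sigma g\,d\gamma$, set $g=(1-\mu)_+/\gamma(H)$ on $H$.

Let $\Psi$ be the union of $H$, $N$, the cells with $\omega_j=1$, and the sets $A^\downarrow$ for which $A$ carries a source. This is a lower set. On the cells with $\omega_j=1$ we have $g\ge b$ almost everywhere. If $A$ carries a source, then $g\ge\zeta^3/(dmV)\ge b$ on $A^\downarrow$, by (A.8) and (A.9).

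Given the bits, $\mu$ has mean
$$\bar\mu=b\gamma(N)+b'|\nu|\gamma(\Omega)\le(1+o(1))\gamma(\Sigma),$$
which does not depend on them, and variance at most $2\zeta/m$. Moreover $1-\gamma(\Sigma)=2\gamma(H)\ge2\Phi(-1/(2\varepsilon))$. Hence, with probability $1-o(1)$, $g$ is a probability density with $g\ge1$ on $H$, and $(\Psi,g)$ is feasible.

For $z\in\Omega_j$, we can have $\mathbb 1_\Psi(z)\ne\omega_j$ only if some piece with $z\in A^\downarrow$ carries a source. By (A.8) and (A.9),
$$\mathbb P(\mathbb 1_\Psi(z)\ne\omega_j)\le mb'V|\nu|\zeta^{-3}=o(1). \tag{A.10}$$

*Step 3: the bits cannot be recovered.* Suppose that a Poisson process with intensity $mg\,d\gamma$ is observed. For a feasible pair it has at least $n$ points with probability $1-o(1)$, and $n$ of its points chosen at random form a sample from $g$. We compute $\hat\chi$ from that sample, adding independent uniform outputs if $q>1$. If there are fewer than $n$ points, we put $\hat\chi=0$.

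The law of the points in $N$ is fixed. The points in $H$ depend on $g$ only through their number, which is Poisson with mean $m(1-\mu)_+$. Two Poisson laws with means $u$ and $u'$ are within $|u-u'|/\sqrt{u'}$ in total variation. So replacing this number by an independent Poisson variable with mean $m(1-\bar\mu)$ changes the joint law by $O(\sqrt\zeta)=o(1)$. After the replacement, the data outside $\Omega_j$ are independent of the pair formed by $\omega_j$ and the data in $\Omega_j$.

The data in $\Omega_j$ form clusters. A source with label $(A,\lambda)$ emits a Poisson($\lambda$) number of independent points with density $g_A$. The term $\omega_jb'\gamma(A)g_A$ contributes clusters of size one. Given $\omega_j$ alone, the numbers of clusters of size $i\ge1$ attached to the pieces $A$ are therefore independent Poisson variables with means
$$\frac{mb'\gamma(A)}{i!}\int e^{-\lambda}\lambda^{i-1}\,\nu_{\omega_j}(d\lambda),$$
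where $0^0=1$. Given these numbers, the law of the points does not depend on $\omega_j$.

The total variation distance between the cases $\omega_j=0$ and $\omega_j=1$ is at most the sum, over $A$ and $i$, of the absolute differences of these means. Expand $e^{-\lambda}$ in its power series. All terms of degree at most $M$ in $\lambda$ cancel, so by (A.8) the sum is at most
$$2e^2|\nu|\,mb'\gamma(\Omega_j)\,\zeta^M\le e^{Cd\log d-M^2}=o(1).$$
Consequently $\mathbb E|\hat\chi(z)-\omega_j|\ge\frac12-o(1)$, uniformly in $j$ and $z\in\Omega_j$.

By (A.10), the same bound holds with $\mathbb 1_\Psi(z)$ in place of $\omega_j$. As the error is bounded by one, it still holds after conditioning on feasibility and on having at least $n$ points. Jensen's inequality, integration over $\Omega$ and (A.7) now give $R^*(T)\ge(2^{-q}-o(1))\gamma(\Sigma)$. $\square$

**Proof of Theorem 4.** Here $d=p$ and $b=1$. Fix an integer $I\ge1$. For $0\le i\le I$, let $\Psi^{(i)}$ and $\Omega^{(i)}$ be the translates of $H\cup\Sigma$ and $\Omega$ by $(it/d)\mathbf 1$. Let $P_i\in\mathcal P$ be the uniform law with frontier $\mathbb 1_{\Psi^{(i)}}$.

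The arguments for (A.7) and for the bound $V$ involve only $z^\perp$ and the thickness of the slab, so they apply to the translates. The sets $\Omega^{(i)}$ are disjoint up to null sets. Since $\delta\to0$, each has measure $(1+o(1))\gamma(\Sigma)$.

Put $\psi_0(z)=\psi(x,0,\dots,0)$. We may assume $R^*(T)\le\Delta$. Under $P_0$, outside $\Psi^{(0)}$ the frontier and all the $Z_j^x$ vanish. Hence $\sum_{i\ge1}\int_{\Omega^{(i)}}|\psi_0|^q\,d\gamma\le\Delta$, and for some $i\ge1$ the corresponding integral is at most $\Delta/I$.

Under $P_i$, at almost every point of $\Omega^{(i)}$ the frontier equals one, while all the $Z_j^x$ vanish with probability at least $1-2nV=1-o(1)$. By Minkowski's inequality,
$$R(T,P_i)^{1/q}\ge(1-o(1))\,\gamma(\Sigma)^{1/q}-(\Delta/I)^{1/q}.$$
Letting $p\to\infty$, then $I\to\infty$ and $\varepsilon\to0$, completes the proof. $\square$
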